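\documentclass{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\usepackage{amsmath,amssymb,bm}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}
\allowdisplaybreaks
\begin{document}

\title[Regularity of Optimal Velocity Fields]{Regularity of Optimal Velocity Fields for an Advection-reaction-diffusion System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal control of an advection-reaction-diffusion equation with Dirichlet conditions on a smooth bounded domain of $\mathbb{R}^d$, $d\geq2$. The control is a divergence-free velocity field, and only its $L^2$ norm is penalized. This norm is supercritical, so linear theory does not even give continuity of the state. Suppose that the source and the distributed target are bounded and that the boundary data are of class $W^{2,1}_\infty$. We prove that every stationary point, and hence every optimal control, has a H\"older continuous spatial gradient up to the boundary on compact subintervals of $(0,T)$, with bounds depending only on the data and the subinterval. There is no smallness condition and no restriction on the dimension. The control is $C^\infty$ there if these data are smooth. The bounds extend to $[0,T]$ if the initial value and the terminal target belong to $W^{2,\infty}$ and match the boundary data. As an application, for regular data and homogeneous boundary conditions, the optimal values of the semi-implicit time discretization converge at first order once a sufficiently large fixed speed limit is imposed. We show by example that they can have the wrong limit without it.
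\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}
A diffusing substance can be steered towards a desired distribution by stirring the incompressible fluid that carries it. A natural price for the stirring is its kinetic energy. Following a suggestion of J.~L.~Lions, Glowinski, Song, Yuan and Yue \cite{GSYY} studied the resulting bilinear control problem. They treated the existence of optimal controls, obtained the optimality system by a formal perturbation argument, and designed a nested conjugate gradient method. The velocity fields they computed look smooth, but their theory places them only in $L^2$. Such a field need not have bounded speed or define particle trajectories, and no rate is available for its approximation.

The same gap appears in related work. Barbu and Marinoschi \cite{BM} proved existence for a problem with $L^2$ velocities and derived optimality conditions by approximation. Their uniqueness result assumes that the control is bounded; see the discussion in \cite[Section 1]{HLW}. Other authors penalize derivatives of the velocity \cite{Liu,HLW}. With a gradient penalty, the optimal velocity solves a Stokes system, which supplies regularity \cite{HLW,WZ}. For the kinetic energy cost and general smooth data, we know of no result, in any dimension $d\geq 2$, that gives even local boundedness of optimal controls.

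We show that this cost alone produces regular controls, in every dimension, under the assumptions on the data stated next.

\subsection{Model}
Let $\Omega\subset\mathbb{R}^d$, $d\geq2$, be a bounded domain with $C^\infty$ boundary $\Gamma$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The problem of \cite{GSYY} is
\begin{equation}\tag{BCP}
\min_{\bm v\in\mathcal U}\ J(\bm v)=\frac12\iint_Q|\bm v|^2+\frac{\alpha_1}2\iint_Q|y-y_d|^2+\frac{\alpha_2}2\int_\Omega|y(T)-y_T|^2,
\end{equation}
where $y$ solves
\begin{equation}\label{state}
\partial_ty-\nu\nabla^2y+\bm v\cdot\nabla y+a_0y=f\ \text{ in }Q,\qquad y=g\ \text{ on }\Sigma,\qquad y(0)=\phi.
\end{equation}
Here $\nabla^2$ is the Laplacian, and $\nu>0$, $a_0\in\mathbb R$ and $\alpha_1,\alpha_2\geq0$ are constants. The control space is $\mathcal U=L^2(0,T;\mathbb S)$, with
\[
\mathbb S=\{\bm v\in[L^2(\Omega)]^d:\nabla\cdot\bm v=0\}.
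\]
We also allow the \emph{impermeable case}, in which the condition $\bm v\cdot\bm n=0$ on $\Gamma$ is added to the definition of $\mathbb S$. All statements and proofs cover both cases. The orthogonal projection of $[L^2(\Omega)]^d$ onto $\mathbb S$ is denoted by $P$.

Let $W^{2,1}_q$ be the space of functions with two space derivatives and one time derivative in $L^q$. We assume throughout that
\begin{equation}\tag{A}
\phi,y_T\in L^2(\Omega),\qquad f,y_d\in L^\infty(Q),\qquad g=G|_\Sigma\ \text{ with }G\in W^{2,1}_\infty(Q).
\end{equation}
For estimates up to $t=0$ and $t=T$, we also assume
\begin{equation}\tag{B}
\phi-G(0),\quad \alpha_2\,(y_T-G(T))\ \in\ W^{2,\infty}(\Omega)\cap H^1_0(\Omega).
\end{equation}

\subsection{Difficulties and Goals}
Our main result is Theorem \ref{main}. Under (A), every stationary point $\bm u$ of $J$, with state $y$ and adjoint state $p$, satisfies
\[
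\|(\bm u,y,p)\|_{W^{2,1}_q(\Omega\times(\tau,T-\tau))}\leq C(q,\tau,\text{data})\qquad\text{for all }q<\infty,\ \tau>0.
\]
Under (B) one can take $\tau=0$. If $f$, $y_d$ and $g$ are smooth, then so are $\bm u$, $y$ and $p$ on $\overline\Omega\times(0,T)$.

The proof uses the optimality condition $\bm u=P(p\nabla y)$. In the main step it uses nothing about $p$ except boundedness. Thus we prove regularity for bounded finite-energy solutions of the Dirichlet problem for
\begin{equation}\label{active}
\partial_ty-\nu\nabla^2y+\bm u\cdot\nabla y=F,\qquad \bm u=P(a\nabla y),
\end{equation}
where $a$ and $F$ are arbitrary bounded measurable functions (Theorem \ref{structure}). This decouples the forward and backward equations of the optimality system.

\subsubsection{Difficulties in the Regularity Analysis}
The scale-invariant space for the drift in \eqref{state} is $L^{d+2}(Q)$, far above $L^2(Q)$. For $d\geq3$, even a steady divergence-free drift in $L^2$ can make a bounded solution discontinuous \cite{Wu}; see \cite{SVZ} for related examples in the plane. Regularity must therefore come from the relation between $\bm u$ and $y$.

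Without the projection $P$, equation \eqref{active} would have quadratic growth in the gradient, and the classical theory \cite[Chapter V]{LSU} would apply. The projection destroys the pointwise bound $|\bm u|\leq C|\nabla y|$ on which that theory rests. The closest nonlocal result we know is due to Friedlander and Vicol \cite{FV}. They treat drifts given by a translation-invariant operator of order one applied to $y$. Such drifts lie in $L^\infty_tBMO^{-1}_x$ when $y$ is bounded, and H\"older continuity then follows from linear theory \cite{FV,SSSZ}. With a measurable coefficient between $P$ and $\nabla$, this bound is not available. Local estimates for divergence-free drifts in $L^q_{t,x}$ require $q>(d+2)/2$ \cite{NU,AD}, which excludes $q=2$.

We work with the scaled energy $E(r)=r^{-d}\iint_{Q_r}|\bm u|^2$ on parabolic cylinders $Q_r$ of radius $r$, and proceed in three steps.
\begin{enumerate}
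\item The scaled energy of $\nabla y$ is at most $C(1+E)^{1/2}$. Hence $\bm u$ is a spatially harmonic field plus a term that is of lower order when $E$ is large. It follows that $E(r)$ grows more slowly than any power of $1/r$. This is enough for a De Giorgi argument at a single scale.
\item The remaining growth comes from a local mean velocity, which we remove by passing to moving frames. This gives an interior H\"older estimate whose exponent is independent of $E$ and whose constant is polynomial in $E$.
\item Moving frames do not preserve the boundary. However, most of a large ball is far from the boundary, and the interior estimate controls the nonlocal part of $P$ there. The outcome is an inequality $\Lambda\leq C\Lambda^{3/4}$ for $\Lambda=1+\sup E$, which bounds $E$ up to the boundary.
\end{enumerate}
The level set iteration goes back to De Giorgi \cite{DG}, the logarithmic estimate to Nash and Moser \cite{Nash,Moser}, and the comparison method to Campanato \cite{Ca}. The idea of following a local mean velocity is taken from Caffarelli and Vasseur \cite{CV}. In their setting a scale-invariant bound on the drift is known in advance. Here that bound is the main thing to be proved.

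\subsubsection{Difficulties in Numerical Discretization}
The scheme of \cite{GSYY} treats advection explicitly. A control of very small $L^2$ norm can make this scheme locally unstable, and a minimizer can exploit the instability. Theorem \ref{failure} gives an example where the time-discrete optimal values tend to zero for every terminal target. A speed limit $|\bm v|\leq R$ restores stability, but it could in principle change the continuous problem. Under (B), Theorem \ref{main} shows that a large fixed $R$ does not. This leads to first-order convergence of the optimal values when, in addition, $G=0$ and $y_d$ is Lipschitz in time (Theorem \ref{rate}).

\subsection{Organization}
Section \ref{s2} justifies the optimality system for $L^2$ controls. Section \ref{s3} contains the linear estimates. The regularity theorems are proved in Section \ref{s4} and applied to the time discretization in Section \ref{s5}. Section \ref{s6} lists some questions left open.

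\section{Optimal controls and first-order optimality conditions}\label{s2}
The results of this section are essentially known; compare \cite{BM,GSYY,Zh}. We give short proofs in the form needed later.

\subsection{Preliminaries}
We write $Q_r(x,t)=B_r(x)\times(t-r^2,t)$ and $Q_r=Q_r(0,0)$. Suprema and oscillations of measurable functions are essential ones. The antisymmetric part of $\nabla\bm v$ is denoted by $\curl\bm v$.

We have $P\bm H=\bm H-\nabla\lambda$, where $\lambda$ solves the weak Dirichlet problem for $\nabla^2\lambda=\nabla\cdot\bm H$, or the weak Neumann problem in the impermeable case. Elliptic theory gives the following facts.
\begin{enumerate}
\item[(P1)] $P$ is bounded on $L^q(\Omega)$ for $1<q<\infty$, and on $C^s(\overline\Omega)$ for noninteger $s>0$. In particular, bounded fields are dense in $\mathbb S$ and in $\mathcal U$.
\item[(P2)] If $R\leq1+\diam\Omega$ and $\bm H=0$ on $B_R(x)\cap\Omega$, then
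\[
|P\bm H|\leq CR^{-d/2}\|\bm H\|_{L^2(\Omega)}\quad\text{on }B_{R/2}(x)\cap\Omega.
\]
\item[(P3)] If $q>d$, $p,y\in W^{2,q}(\Omega)$ and $p|_\Gamma=0$, then
\[
\|P(p\nabla y)\|_{W^{2,q}}\leq C\|p\|_{W^{2,q}}\|y\|_{W^{2,q}}.
\]
\end{enumerate}
Property (P2) is the local gradient estimate for the harmonic function $\lambda$. In (P3) we may take $p$ and $y$ smooth, by density. Then $\bm v=P(p\nabla y)$ is divergence-free, and its tangential trace vanishes (its normal trace, in the impermeable case). For such fields, the Gaffney--Friedrichs inequality \cite[Chapter 2]{Sch} reads
\[
\|\bm v\|_{W^{2,q}}\leq C(\|\curl\bm v\|_{W^{1,q}}+\|\bm v\|_{L^q}).
\]
Now (P3) follows because $\curl\bm v$ is bilinear in $\nabla p$ and $\nabla y$, and $W^{1,q}$ is an algebra.

We also use the $L^q$ theory of the heat equation, $1<q<\infty$, on $\Omega\times I$ with $I$ a bounded interval. For $F_0,\bm F\in L^q$, the equation $\partial_tz-\nabla^2z=F_0+\nabla\cdot\bm F$ with zero initial value has a unique solution in $L^q(I;W^{1,q}_0(\Omega))$. For all large $\kappa$,
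\begin{equation}\label{heat}
\|e^{-\kappa t}\nabla z\|_{L^q}\leq C\big(\|e^{-\kappa t}\bm F\|_{L^q}+\kappa^{-1/2}\|e^{-\kappa t}F_0\|_{L^q}\big),
\end{equation}
with $C=C(q,\Omega)$; see \cite{DK}. If $\bm F=0$ and $q\geq2$, then $z\in W^{2,1}_q$ with the corresponding estimate. This remains true for initial values in $W^{2-2/q,q}(\Omega)$ that vanish on $\Gamma$. For this and for the Schauder estimates, see \cite[Chapter IV]{LSU}.

\begin{lemma}\label{chain}
Let $D$ be a smooth bounded domain and let $\bm v\in L^2(D\times I)$ be divergence-free. Suppose that $y\in L^2(I;H^1(D))$ satisfies $\partial_ty-\nu\nabla^2y+\bm v\cdot\nabla y=F\in L^1$ in distributions. If $\beta\in C^2(\mathbb R)$ and $\beta',\beta''$ are bounded, then
\begin{equation}\label{ren}
\partial_t\beta(y)-\nabla\cdot\big(\nu\nabla\beta(y)-\bm v\beta(y)\big)+\nu\beta''(y)|\nabla y|^2=\beta'(y)F.
\end{equation}
The weak form of \eqref{ren} holds without boundary terms for every Lipschitz test function $\zeta$, compactly supported in time, such that $\beta(y)\zeta$ and $\beta'(y)\zeta$ vanish on $\partial D\times I$.
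\end{lemma}
\begin{proof}
First let $\zeta$ have compact support in $D\times I$. Mollify the equation in time, and test it with $\beta'(y^h)\zeta$, where $y^h$ is the mollified solution. These test functions are uniformly bounded, $y^h\to y$ in $L^2H^1$ locally in time, and $\bm v\cdot\nabla y\in L^1$. We can therefore let $h\to0$. Since $\bm v\cdot\nabla\beta(y)=\nabla\cdot(\bm v\beta(y))$, we obtain \eqref{ren}.

For general $\zeta$, insert a cutoff $\eta_\varepsilon$ that removes an $\varepsilon$-neighborhood of $\partial D$. The terms containing $\nabla\eta_\varepsilon$ tend to zero by Hardy's inequality, applied to $\beta(y)\zeta$ and $\beta'(y)\zeta$.
\end{proof}

A \emph{solution} of \eqref{state} is a distributional solution with $y-G\in L^2(0,T;H^1_0(\Omega))$ that is weakly continuous from $[0,T]$ to $L^2(\Omega)$ and has $y(0)=\phi$. Put $\|y\|_V=\sup_t\|y(t)\|_{L^2}+\|\nabla y\|_{L^2(Q)}$.

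\begin{lemma}\label{wp}
For $\bm v\in\mathcal U$ and $f\in L^2(Q)$, problem \eqref{state} has a unique solution. The following hold with constants independent of $\bm v$.
\begin{enumerate}
\item[(a)] If $G=0$, then $\|y\|_V\leq C(\|\phi\|_{L^2}+\|f\|_{L^2})$.
\item[(b)] If $f$ is bounded, then $\|y(t)\|_{L^2}\leq C$ and $\|y(t)\|_{L^\infty}\leq Ct^{-d/4}$. If $\phi$ is bounded too, then $|y|\leq C$.
\item[(c)] If $\bm v_n\rightharpoonup\bm v$ in $\mathcal U$, then $y_n\to y$ in $L^2(Q)$ and $y_n(T)\rightharpoonup y(T)$ in $L^2(\Omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given two solutions, extend $z=e^{a_0t}(y_1-y_2)$ by zero to $t<0$. Lemma \ref{chain} with $\beta(s)=\sqrt{1+s^2}-1$ shows that $\int_\Omega\beta(z)$ is nonincreasing. Hence $z=0$.

For bounded $\bm v$, existence is classical, and the advection term drops out of the energy estimate. This gives (a). For (b), split $y$ into the solutions with data $(\phi,0,0)$ and $(0,f,g)$. Apply (a) and Nash's $L^2$--$L^\infty$ estimate \cite{Nash} to the first, and the maximum principle to the second. If $\phi$ is bounded, the maximum principle applies to both. None of these estimates depends on a divergence-free drift.

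Applying (a) to $y-G$ gives $\|y\|_V\leq C(1+\|\bm v\|_{L^2})$. Along a bounded sequence of controls, $\bm v_ny_n$ is thus bounded in $L^2(0,T;L^1)$, and $\partial_ty_n$ is bounded in $L^2(0,T;H^{-m})$ for large $m$. By the Aubin--Lions and Ascoli theorems, a subsequence of $y_n$ converges in $L^2(Q)$ and, uniformly in time, weakly in $L^2(\Omega)$. We can then pass to the limit in $\nabla\cdot(\bm v_ny_n)$. Approximation by bounded controls gives existence, (a) and (b) for every $\bm v$. The same compactness argument and uniqueness give (c).
\end{proof}

\subsection{Existence and First-order Optimality Conditions}
For a control $\bm u$ with state $y$, Lemma \ref{wp} in reversed time defines the adjoint state $p$ by
\begin{equation}\label{adj}
\begin{gathered}
-\partial_tp-\nu\nabla^2p-\bm u\cdot\nabla p+a_0p=\alpha_1(y-y_d)\ \text{ in }Q,\\
p=0\ \text{ on }\Sigma,\qquad p(T)=\alpha_2(y(T)-y_T).
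\end{gathered}
\end{equation}
Write $Q^\tau=\Omega\times(\tau,T-\tau)$. Lemma \ref{wp}(b), applied first to $y$ and then to $p$, gives
\begin{equation}\label{bounded}
|y|+|p|\leq C_\tau\quad\text{on }Q^\tau
\end{equation}
for $\tau>0$, with $C_\tau$ independent of $\bm u$. Under (B) this holds for $\tau=0$ as well.

We call $\bm u\in\mathcal U$ a \emph{stationary point} if the derivative of $J$ at $\bm u$ vanishes in every bounded direction $\bm w\in\mathcal U$.

\begin{theorem}\label{oc}
Problem {\rm(BCP)} has a solution, and every local minimizer is a stationary point. Every stationary point satisfies
\begin{equation}\label{feedback}
\bm u=P(p\nabla y)=-P(y\nabla p)\quad\text{for a.e. }t\in(0,T).
\end{equation}
\end{theorem}
\begin{proof}
The functional $J$ is coercive, and it is weakly lower semicontinuous by Lemma \ref{wp}(c). So it has a minimizer.

Let $\bm w\in\mathcal U$ be bounded, and let $y_\varepsilon$ be the state of $\bm u+\varepsilon\bm w$. The quotient $(y_\varepsilon-y)/\varepsilon$ solves \eqref{state} with velocity $\bm u+\varepsilon\bm w$, source $F=-\bm w\cdot\nabla y\in L^2(Q)$, and zero initial and boundary data. By Lemma \ref{wp}, it is bounded in $\|\cdot\|_V$ and converges, in the sense of (c), to the corresponding solution $z$ with velocity $\bm u$. Moreover,
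\[
\alpha_1\iint_Q(y-y_d)z+\alpha_2\int_\Omega(y(T)-y_T)z(T)=\iint_QFp.
\]
Indeed, with the data of the equations for $z$ and $p$ held fixed, this identity is classical for bounded velocities, and it extends to $\bm u$ by (c). Hence the derivative of $J$ in the direction $\bm w$ exists and equals $\iint_Q(\bm u-p\nabla y)\cdot\bm w$.

By \eqref{bounded}, $p\nabla y\in L^2(Q^\tau)$. The first equality in \eqref{feedback} now follows from the density in (P1). The second holds because $py\in H^1_0(\Omega)$ for a.e.\ $t$.
\end{proof}

\section{Decay of oscillations under a Morrey condition}\label{s3}
In this section $\nu=1$, and the drift is given. We assume that $\bm u\in L^2(Q_2)$ satisfies
\begin{equation}\label{morrey}
\iint_{Q_r(x,t)\cap Q_2}|\bm u|^2\leq Ar^{d-1/10}\qquad\text{for all }(x,t)\text{ and }0<r\leq2.
\end{equation}
The scale-invariant exponent would be $d$. The loss of $1/10$ is needed in Section \ref{s4}.

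We call $w:Q_2\to[0,1]$ a \emph{subsolution} if $\nabla w\in L^2(Q_2)$ and
\begin{equation}\label{sub}
\partial_t\beta(w)-\nabla^2\beta(w)+\nabla\cdot(\bm u\beta(w))+\beta''(w)|\nabla w|^2\leq0
\end{equation}
in distributions, for every convex nondecreasing $\beta\in C^2([0,1])$ with $\beta(0)=0$. If $w$ is a subsolution and $0\leq k<1$, then so are $(w-k)_+$ and $(w-k)_+/(1-k)$. To see this, approximate $(s-k)_+$ by smooth convex functions $\sigma_n$ that vanish for $s\leq k$, and use $(\beta\circ\sigma_n)''\geq\beta''(\sigma_n)(\sigma_n')^2$.

\subsection{From Small Measure to a Pointwise Bound}
We iterate on the measure of level sets with respect to $d\mu=(1+|\bm u|)\,dx\,dt$ on $Q_2$. By \eqref{morrey} and the Cauchy--Schwarz inequality,
\begin{equation}\label{mu}
\mu(Q_r(x,t))\leq Cr^{d+19/20}.
\end{equation}

\begin{lemma}\label{dg1}
There is $\varepsilon_0=\varepsilon_0(d,A)>0$ such that every subsolution with $|\{w>0\}\cap Q_1|\leq\varepsilon_0$ satisfies $w\leq1/2$ on $Q_{1/2}$.
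\end{lemma}
\begin{proof}
We claim that there are $C_*$ and $s_*>0$, depending on $d$ and $A$, with the following property. If $z$ is a subsolution, $1/2\leq\rho\leq1$, $0<s\leq s_*$ and $\delta=s^{1/10}$, then
\begin{equation}\label{claim}
\mu(\{z>0\}\cap Q_\rho)\leq s^{d+3}\ \Longrightarrow\ \mu(\{z>C_*\delta\}\cap Q_{\rho-2\delta})\leq(s/2)^{d+3}.
\end{equation}
Assume the left inequality. Taking $\beta(z)=z^2$ and a cutoff in \eqref{sub} gives
\begin{equation}\label{en}
\iint_{Q_{\rho-\delta}}|\nabla z|^2\leq C\delta^{-2}s^{d+3}.
\end{equation}

Let $r_j=2^{-j}s$ and $\tau_j=\frac12r_j^{23/10}$. Let $z_j$ be the spatial mollification of $z$ at radius $r_j$. For $(x,t)\in Q_{\rho-2\delta}$, the cylinders $Q_{r_j}(x,t)$ lie in $Q_{\rho-\delta}$. Define
\[
m_j(x,t)=\frac1{\tau_j}\int_{t-2\tau_j}^{t-\tau_j}z_j(x,t')\,dt',\qquad D_j(x,t)=\iint_{Q_{r_j}(x,t)}|\nabla z|^2.
\]
Since $m_j\to z$ in $L^1$, we have $z\leq\sup_jm_j$ almost everywhere. Also $m_0\leq Cs^{-d-23/10}s^{d+3}\leq C\delta$.

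We compare consecutive averages. Test \eqref{sub}, for $\beta(z)=z$, with the mollifier. By $0\leq z\leq1$ and \eqref{morrey}, for a.e.\ $t'<t''$ in $(t-2\tau_j,t)$,
\begin{align*}
z_{j+1}(x,t'')-z_{j+1}(x,t')&\leq C\tau_jr_j^{-2}+Cr_j^{-d-1}(\tau_jr_j^d)^{1/2}(r_j^{d-1/10})^{1/2}\\
&\leq Cr_j^{1/10}.
\end{align*}
The Poincar\'e inequality gives
\[
|z_{j+1}(x,t')-z_j(x,t')|^2\leq Cr_j^{2-d}\int_{B_{r_j}(x)}|\nabla z(\cdot,t')|^2.
\]
The time interval in $m_{j+1}$ comes after the one in $m_j$, because $2\tau_{j+1}\leq\tau_j$. Averaging the last two inequalities, we obtain
\[
m_{j+1}-m_j\leq Cr_j^{1/10}+C\big(r_j^{-d-3/10}D_j\big)^{1/2}.
\]
Summing over $j$ shows that $z\leq C_*\delta$ at almost every point where $D_j\leq r_j^{d+1/2}$ for all $j$.

By Chebyshev's inequality, Fubini's theorem, \eqref{mu} and \eqref{en}, the remaining points of $Q_{\rho-2\delta}$ have $\mu$-measure at most
\[
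\sum_jr_j^{-d-1/2}\int_{Q_{\rho-2\delta}}D_j\,d\mu\leq C\sum_jr_j^{9/20}\,\delta^{-2}s^{d+3}\leq Cs^{1/4}s^{d+3}.
\]
This proves \eqref{claim} for small $s_*$.

Now put $s_k=2^{-k}s_0$, $\rho_0=1$, $\ell_0=0$, and
\[
\rho_{k+1}=\rho_k-2s_k^{1/10},\qquad\ell_{k+1}=\ell_k+C_*s_k^{1/10}.
\]
Choose $s_0\leq s_*$ so that $\rho_k\geq1/2$ and $\ell_k\leq1/2$ for all $k$. Then choose $\varepsilon_0$ so that $\mu(\{w>0\}\cap Q_1)\leq\varepsilon_0+(A\varepsilon_0)^{1/2}\leq s_0^{d+3}$. Applying \eqref{claim} to $(w-\ell_k)_+$ inductively gives $\mu(\{w>\ell_k\}\cap Q_{\rho_k})\leq s_k^{d+3}\to0$.
\end{proof}

\subsection{Improvement of the Oscillation}
Let $\eta(x)=(2-|x|^2)_+$, and let $\omega$ be the probability measure proportional to $\eta^2dx$. The weighted Poincar\'e inequality \cite{Moser} states that
\[
\int|h-\bar h|^2d\omega\leq C\int|\nabla h|^2d\omega,\qquad\text{where }\bar h=\int h\,d\omega.
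\]

\begin{lemma}\label{dg2}
Let $w$ be a subsolution. Assume one of the following:
\begin{enumerate}
\item[(a)] $\nabla\cdot\bm u=0$ in $Q_2$, and $\omega(\{w(t)=0\})\geq1/2$ for a set of $t\in(-4,-1)$ of positive measure;
\item[(b)] $\omega(\{w(t)=0\})\geq c_0>0$ for a.e.\ $t\in(-4,0)$.
\end{enumerate}
Then $w\leq1-\gamma$ on $Q_{1/2}$, where $\gamma>0$ depends only on $d$, $A$ and, in case {\rm(b)}, $c_0$.
\end{lemma}
\begin{proof}
For $L\geq1$, let $\beta(s)=-\log(1-(1-e^{-L})s)$ and $h=\beta(w)$. Then $0\leq h\leq L$ and $\beta''=(\beta')^2$. Testing \eqref{sub} with $\eta^2$ gives, in distributions in time,
\[
\bar h'+\int|\nabla h|^2d\omega\leq c\int(h\bm u-\nabla h)\cdot\nabla(\eta^2)\,dx.
\]
In case (a), we can replace $h\bm u$ by $(h-\bar h)\bm u$. In case (b), we have $c_0\bar h^2\leq\int|h-\bar h|^2d\omega$, and hence $\int h^2d\omega\leq C\int|\nabla h|^2d\omega$. In both cases the Poincar\'e and Young inequalities yield
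\[
\bar h'+\frac12\int|\nabla h|^2d\omega\leq C\big(1+\|\bm u(t)\|_{L^2(B_2)}^2\big).
\]
Thus $\int_{-4}^0\int|\nabla h|^2d\omega\,dt\leq CL$. In case (a), also $\bar h\leq L/2+C$ on $(-1,0)$. In either case $\iint_{Q_1}(h-L/2)_+^2\leq CL$, and so
\[
|\{h>3L/4\}\cap Q_1|\leq C/L.
\]
Fix $L$ with $C/L\leq\varepsilon_0$, and let $k=\beta^{-1}(3L/4)<1$. Lemma \ref{dg1}, applied to $(w-k)_+/(1-k)$, gives $w\leq(1+k)/2$ on $Q_{1/2}$.
\end{proof}

\begin{lemma}\label{decay}
Let $0<r\leq1$, and let $D$ be $B_{2r}(x_0)$ or $\Omega$. On $D\times(t_0-4r^2,t_0)$, let $y$ be bounded, $\nabla y,\bm u\in L^2$, $\nabla\cdot\bm u=0$, and $|\partial_ty-\nabla^2y+\bm u\cdot\nabla y|\leq1$. Extend $\bm u$ by zero, and assume that $r\bm u(x_0+rx,t_0+r^2t)$ satisfies \eqref{morrey}. In the statements below, cylinders have top center $(x_0,t_0)$ and are intersected with $D\times\mathbb R$.
\begin{enumerate}
\item[(a)] If $D=B_{2r}(x_0)$, then, with $\gamma=\gamma(d,A)>0$,
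\[
\osc_{Q_{r/2}}y\leq(1-\gamma)\osc_{Q_{2r}}y+4r^2.
\]
\item[(b)] If $D=\Omega$, $x_0\in\Gamma$, and $y=G$ on $\Gamma$ with $\|G\|_{W^{2,1}_\infty}\leq1$, then, with $g_0=G(x_0,t_0)$, $\gamma=\gamma(\Omega,A)>0$ and $C=C(\Omega)$,
\[
\sup_{Q_{r/2}}|y-g_0|\leq(1-\gamma)\sup_{Q_{2r}}|y-g_0|+Cr.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\ell(t)=t-t_0+4r^2\in(0,4r^2)$. The functions $\pm y-\ell$ satisfy the equation with a nonpositive right-hand side.

(a) Let $[k-K,k+K]$ be the smallest interval containing the essential range of $y$. We may assume $K>0$. After replacing $y$ by $-y$ if necessary, and rescaling to $Q_2$, the function $w=(y-k-\ell)_+/K$ satisfies condition (a) of Lemma \ref{dg2}. It is a subsolution by Lemma \ref{chain}. Hence $y\leq k+(1-\gamma)K+4r^2$ on $Q_{r/2}$. This is the claim, with $\gamma/2$ in place of $\gamma$.

(b) Let $K=\sup_{Q_{2r}}|y-g_0|$, again assumed positive. For a suitable $C$, the functions $w=(\pm(y-g_0)-Cr-\ell)_+/K$ vanish on $\Gamma\cap B_{2r}(x_0)$. By the last assertion of Lemma \ref{chain}, their extensions by zero are subsolutions after rescaling. Since $\Gamma$ is smooth, they satisfy condition (b) of Lemma \ref{dg2} with $c_0=c_0(\Omega)$.
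\end{proof}

\section{Regularity of optimal controls}\label{s4}
We now use the relation between the velocity and the state. Until Theorem \ref{structure}, we keep $\nu=1$.

\subsection{Local Solutions}
Fix $M>0$. We call $(y,\bm u)$ a \emph{local solution} on a cylinder if $|y|\leq1$, $\nabla y,\bm u\in L^2$, and
\begin{equation}\label{local}
|\partial_ty-\nabla^2y+\bm u\cdot\nabla y|\leq1,\qquad\nabla\cdot\bm u=0,\qquad\curl(\bm u-a\nabla y)=0
\end{equation}
for some measurable $a$ with $|a|\leq M$. This class is preserved by the rescaling $(y(rx,r^2t),\,r\bm u(rx,r^2t))$ for $r\leq1$. It is also preserved by passing to the \emph{frame} of a curve $X\in H^1$, that is, to
\[
\big(y(x+X(t),t),\ \bm u(x+X(t),t)-X'(t)\big).
\]
This follows by using $\zeta(x-X(t),t)$ as a test function, which is justified by smoothing $X$. In this subsection and the next, constants depend only on $d$ and $M$ unless indicated.

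\begin{lemma}\label{step}
Let $(y,\bm u)$ be a local solution on $Z=B_r\times(-\tau,0)$, where $\tau\leq r^2\leq1$. Put $E=r^{-d}\iint_Z|\bm u|^2$. Then
\begin{equation}\label{cacc}
r^{-d}\int_{-\tau}^0\int_{B_{r/2}}|\nabla y|^2\leq C(1+E)^{1/2}\osc_Zy.
\end{equation}
Moreover, there is $\bm b=\bm b(t)$ such that, for every $0<\theta\leq1/8$,
\begin{equation}\label{excess}
\int_{-\tau}^0|\bm b|^2\leq C(1+E),\qquad(\theta r)^{-d}\int_{-\tau}^0\int_{B_{2\theta r}}|\bm u-\bm b|^2\leq C\theta^2E+C_\theta,
\end{equation}
where $C$ does not depend on $\theta$.
\end{lemma}
\begin{proof}
Let $o=\osc_Zy\leq2$. Apply Lemma \ref{chain} to $(y-\inf_Zy)^2$ with a spatial cutoff. The left side of \eqref{cacc} is then at most
\[
Co^2\Big(1+\tau r^{-2}+r^{-d-1}\iint_Z|\bm u|\Big)+Co\tau\leq Co\,(1+E)^{1/2}.
\]

Let $\bm v(t)$ be the orthogonal projection of $\mathbf 1_{B_{r/2}}a\nabla y$ onto the divergence-free fields in $L^2(\mathbb R^d)$. By \eqref{cacc},
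\[
r^{-d}\int_{-\tau}^0\int_{\mathbb R^d}|\bm v|^2\leq C(1+E)^{1/2}.
\]
The field $\bm h=\bm u-\bm v$ has zero divergence and zero curl in $B_{r/2}$, so it is harmonic there for a.e.\ $t$. With $\bm b(t)=\bm h(0,t)$, we get
\[
\int_{-\tau}^0\Big(|\bm b|^2+r^2\sup_{B_{r/4}}|\nabla\bm h|^2\Big)dt\leq Cr^{-d}\int_{-\tau}^0\int_{B_{r/2}}|\bm h|^2\leq C(1+E).
\]
The second quantity in \eqref{excess} is therefore at most $C\theta^2(1+E)+C\theta^{-d}(1+E)^{1/2}$. Young's inequality completes the proof.
\end{proof}

\begin{lemma}\label{single}
Let $(y,\bm u)$ be a local solution on $Q_\rho$, where $\rho\leq1$ and $\rho^{-d}\iint_{Q_\rho}|\bm u|^2\leq E_*$. Then, with $\gamma=\gamma(d,M,E_*)>0$,
\[
\osc_{Q_{\rho/8}}y\leq(1-\gamma)\osc_{Q_\rho}y+\rho^2.
\]
\end{lemma}
\begin{proof}
For cylinders $Q_s(x,t)\subset Q_\rho$ with a fixed top center, write $E(s)=s^{-d}\iint_{Q_s(x,t)}|\bm u|^2$. By \eqref{excess},
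\[
E(\theta s)\leq C_1E(s)+C'_\theta,
\]
where $C_1\geq2$ does not depend on $\theta$. Fix $\theta$ with $\theta^{-1/10}\geq C_1$. Iteration gives
\[
E(s')\leq C(s/s')^{1/10}(1+E(s))\qquad\text{for }s'\leq s.
\]
Apply this with $s=r:=\rho/4$ at all top centers in $\overline{Q_{2r}}$. It follows that $r\bm u(rx,r^2t)$ satisfies \eqref{morrey} with $A=C(1+E_*)$. Now use Lemma \ref{decay}(a).
\end{proof}

\subsection{An Interior Estimate}
The constant $\gamma$ in Lemma \ref{single} deteriorates as $E_*$ grows. We therefore first reduce the scaled energy to a universal level by changes of frame.

\begin{lemma}\label{interior}
There are $C$ and $\alpha\in(0,1)$, depending only on $d$ and $M$, such that every local solution on $Q_1$ satisfies
\[
\osc_{Q_\rho}y\leq C\Lambda^{1/4}\rho^\alpha\quad\text{for }0<\rho\leq1,\qquad\text{where }\Lambda=1+\iint_{Q_1}|\bm u|^2.
\]
\end{lemma}
\begin{proof}
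Fix $\theta\leq1/8$ and $C_0\geq1$ so that the two bounds in \eqref{excess} are at most $C_0(1+E)$ and $E/2+C_0$. Set
\[
r_k=\theta^k,\qquad E_k=2^{-k}\Lambda+2C_0,\qquad\tau_k=\frac{r_{k+1}^2}{C_0(1+E_k)}.
\]
Then $E_{k+1}=E_k/2+C_0$, $\tau_k\leq r_k^2$, and $\tau_{k+1}\leq2\theta^2\tau_k<\tau_k$.

\emph{Step 1: the frames.} We construct curves $X_k\in H^1(-\tau_k,0)$ with $X_k(0)=0$ such that the sets
\[
Z_k=\{(x,t):-\tau_k<t<0,\ |x-X_k(t)|<r_k\}
\]
are nested in $Q_1$ and
\begin{equation}\label{ind}
r_k^{-d}\iint_{Z_k}|\bm u-X_k'|^2\leq E_k.
\end{equation}
Take $X_0=0$. Given $X_k$, apply Lemma \ref{step} in its frame to obtain $\bm b_k$, and put $X_{k+1}(t)=X_k(t)+\int_0^t\bm b_k$. For $-\tau_k<t<0$,
\begin{equation}\label{shift}
|X_{k+1}(t)-X_k(t)|\leq\big(C_0(1+E_k)|t|\big)^{1/2}\leq r_{k+1}.
\end{equation}
Hence $B_{r_{k+1}}(X_{k+1}(t))\subset B_{2\theta r_k}(X_k(t))$. So $Z_{k+1}\subset Z_k$, and \eqref{excess} gives \eqref{ind} for $k+1$.

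\emph{Step 2: decay along the frames.} Let $o_k=\osc_{Z_k}y$ and $k_0=\lceil\log_2\Lambda\rceil$. For $k\geq k_0$, we have $E_k\leq1+2C_0$ and $\tau_k\geq cr_k^2$. In the frame of $X_k$, Lemma \ref{single} thus applies with $\rho=\sqrt{\tau_k}$ and with $E_*$ depending only on $d$ and $M$.

By \eqref{shift}, every $(x,t)\in Z_{k+m}$ satisfies
\[
|t|\leq\theta^{2m}r_k^2,\qquad|x-X_k(t)|\leq(1+Cm)\theta^mr_k.
\]
For a large $m=m(d,M)$, the set $Z_{k+m}$ therefore lies in the cylinder $Q_{\rho/8}$ of that frame. We obtain
\[
o_{k+m}\leq(1-\gamma)o_k+\theta^{2k}\qquad(k\geq k_0).
\]
The sequence $o_k$ is nonincreasing and bounded by $2$. Hence, for some $\sigma=\sigma(d,M)\in(0,1]$ and all $k\geq0$,
\[
o_k\leq C2^{-\sigma(k-k_0)}\leq C\Lambda2^{-\sigma k}.
\]

\emph{Step 3: return to the fixed frame.} We have $|X_k(t)|\leq Ck(\Lambda|t|)^{1/2}$ by \eqref{shift}, and $\tau_k\geq cr_k^2/\Lambda$. Since $1+k\leq\theta^{-k}$, it follows that $Q_\rho\subset Z_k$ whenever $\Lambda^{1/2}\rho\leq c\,\theta^{2k}$. Taking the largest such $k$ gives
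\[
\osc_{Q_\rho}y\leq C\Lambda^2\rho^{\sigma'},\qquad\sigma'=\frac{\sigma\log2}{2\log(1/\theta)}.
\]
If there is no such $k$, this bound follows from $|y|\leq1$. Finally, $\osc y\leq2^{7/8}(\osc y)^{1/8}$, which proves the lemma with $\alpha=\sigma'/8$.
\end{proof}

\subsection{A Scale-invariant Bound up to the Boundary}
Let $I=(t_1,t_2)$ be a bounded interval. We consider a distributional solution of \eqref{active} on $\Omega\times I$ with $y-G\in L^2(I;H^1_0(\Omega))$, normalized by
\begin{equation}\label{normal}
\nu=1,\qquad|y|\leq1,\qquad|F|\leq1,\qquad\|G\|_{W^{2,1}_\infty}\leq1,\qquad|a|\leq M.
\end{equation}
It is a local solution on every cylinder contained in $\Omega\times I$. We extend the fields $\bm u$ and $\nabla y$ by zero outside $\Omega$.

\begin{lemma}\label{critical}
Let $0<r_0\leq1$ and $t_1+r_0^2\leq t_0\leq t_2$. There is $C=C(\Omega,M,|I|,r_0)$ such that
\[
\iint_{Q_r(x,t_0)}|\bm u|^2\leq Cr^d\qquad\text{for all }x\in\mathbb R^d\text{ and }0<r\leq r_0.
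\]
\end{lemma}
\begin{proof}
The function $z=y-G$ satisfies $|\partial_tz-\nabla^2z+\bm u\cdot\nabla z|\leq C(1+|\bm u|)$ and vanishes on $\Gamma$. Lemma \ref{chain} for $z^2$ gives
\[
\|\nabla y\|_{L^2}^2\leq C(1+\|\bm u\|_{L^2})\leq C(1+M\|\nabla y\|_{L^2}).
\]
Hence $\|\bm u\|_{L^2(\Omega\times I)}\leq C$. Define
\[
E(r)=\sup_{x\in\mathbb R^d}r^{-d}\iint_{Q_r(x,t_0)}|\bm u|^2,\qquad\Lambda(r)=1+\sup_{r\leq\rho\leq r_0}E(\rho).
\]
These quantities are finite, and $E\leq C$ on $[r_0/2,r_0]$.

Fix $r\leq r_0/2$ and write $\Lambda=\Lambda(r)$. For $r\leq R\leq2(1+\diam\Omega)$, put
\[
D(x,R)=R^{-d}\int_{t_0-r^2}^{t_0}\int_{B_R(x)}|\nabla y|^2.
\]
Note that the time interval has length $r^2$ for every $R$. We show that $D$ decays as $R/r$ grows.

Lemma \ref{chain} for $z^2$, with a cutoff supported in $B_{2r}(x')$, gives for every $x'\in\mathbb R^d$
\begin{equation}\label{all}
D(x',r)\leq C\Big(1+r^{-d-1}\iint_{Q_{2r}(x',t_0)}|\bm u|\Big)\leq C\Lambda^{1/2}.
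\end{equation}
Let $\delta=\min(r_0,\sqrt{rR})$. Then $r\leq\delta\leq r_0$ and $\delta\geq c\sqrt{rR}$. We claim that
\begin{equation}\label{good}
D(x',r)\leq C\Lambda^{3/4}(r/\delta)^\alpha\qquad\text{if }B_\delta(x')\subset\Omega.
\end{equation}
For $\delta<2r$, this follows from \eqref{all}. Otherwise, Lemma \ref{interior}, rescaled to $Q_\delta(x',t_0)$, bounds the oscillation of $y$ on $Q_{2r}(x',t_0)$ by $C\Lambda^{1/4}(r/\delta)^\alpha$. Then \eqref{cacc} gives \eqref{good}.

If $D(x',r)\neq0$ and \eqref{good} does not apply, then $x'$ lies within distance $\delta$ of $\Gamma$. Such points of $B_{2R}(x)$ have volume at most $CR^{d-1}\delta$. By Fubini's theorem, \eqref{all} and \eqref{good},
\begin{equation}\label{tail}
\begin{aligned}
D(x,R)&\leq CR^{-d}\int_{B_{2R}(x)}D(x',r)\,dx'\\
&\leq C\Lambda^{3/4}\big((r/\delta)^\alpha+\delta/R\big)\leq C\Lambda^{3/4}(r/R)^{\alpha/2}.
\end{aligned}
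\end{equation}

Now let $B_r(x)$ meet $\Omega$. Write $a\nabla y=\sum_{j\geq1}\bm H_j$, where $\bm H_1$ is the restriction to $B_{2r}(x)$ and $\bm H_j$, $j\geq2$, is the restriction to $B_{2^jr}(x)\setminus B_{2^{j-1}r}(x)$. Only indices with $2^{j-1}r\leq1+\diam\Omega$ occur. We estimate $P\bm H_1$ in $L^2$ and the other terms by (P2). With \eqref{tail}, this gives
\[
\Big(r^{-d}\iint_{Q_r(x,t_0)}|\bm u|^2\Big)^{1/2}\leq C\sum_jD(x,2^jr)^{1/2}\leq C\Lambda^{3/8}\sum_j2^{-\alpha j/4}.
\]
Thus $E(r)\leq C\Lambda(r)^{3/4}$ for all $r\leq r_0$. Since $\Lambda$ is nonincreasing, $\Lambda(r)\leq C\Lambda(r)^{3/4}$. Therefore $\Lambda(r)\leq C$.
\end{proof}

\subsection{The Regularity Theorems}

\begin{theorem}\label{structure}
Let $I=(t_1,t_2)$ be bounded, $a,F\in L^\infty(\Omega\times I)$ and $G\in W^{2,1}_\infty(\Omega\times I)$. Let $y$ be a bounded distributional solution of \eqref{active} with $y-G\in L^2(I;H^1_0(\Omega))$. Then, for all $q<\infty$ and $0<\tau<|I|$,
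\[
\|y\|_{W^{2,1}_q(\Omega\times(t_1+\tau,t_2))}\leq C.
\]
The constant depends only on $\Omega$, $\nu$, $|I|$, $q$, $\tau$, and upper bounds for $\|a\|_{L^\infty}$, $\|F\|_{L^\infty}$, $\|y\|_{L^\infty}$ and $\|G\|_{W^{2,1}_\infty}$.
\end{theorem}
\begin{proof}
Rescale time and divide $y$ by a constant. This multiplies $a$ by a constant and reduces us to \eqref{normal}. We may assume $q\geq2$.

\emph{Step 1: H\"older continuity.} Take $r_0^2=\min(1,\tau/8)$ and $s=t_1+\tau/4$. By Lemma \ref{critical}, the drift hypothesis of Lemma \ref{decay} holds with one constant $A$ for all $x_0\in\overline\Omega$, $t_0\in[s,t_2]$ and $r\leq r_0/4$.

At a boundary point, iteration of Lemma \ref{decay}(b) gives $\osc_{Q_r}y\leq Cr^\sigma$ for some $\sigma>0$. At a point at distance $\delta$ from $\Gamma$, iteration of Lemma \ref{decay}(a) gives
\[
\osc_{Q_r}y\leq C(r/\delta')^\sigma\Big(\osc_{Q_{\delta'}}y+\delta'\Big),\qquad r\leq\delta':=\min(\delta,r_0/4),
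\]
after decreasing $\sigma$ if necessary. The boundary estimate at a nearest point of $\Gamma$ controls $\osc_{Q_\rho}y$ by $C\rho^\sigma$ for $\rho\geq\delta$. Together these estimates bound a H\"older norm of $y$ on $\overline\Omega\times[s,t_2]$.

\emph{Step 2: integrability of the gradient.} By Step 1, for each $\varepsilon>0$ there is $y_\varepsilon$ on $\Omega\times(s,t_2)$ with $|y-y_\varepsilon|\leq\varepsilon$ and $|\nabla y_\varepsilon|\leq C_\varepsilon$. Let $\chi(t)$ be a smooth cutoff that vanishes near $s$ and equals $1$ for $t\geq t_1+\tau/2$. Put $z=\chi(y-G)$ and $\bm u_0=\chi P(a\nabla G)$. Then $\bm u_0\in L^q$ and $\chi\bm u=P(a\nabla z)+\bm u_0$. Since the range of $P$ consists of divergence-free fields,
\begin{equation}\label{fixed}
\partial_tz-\nabla^2z=F_0-\nabla\cdot(y\bm u_0)-\mathcal Bz,
\end{equation}
where $F_0=\chi(F-\partial_tG+\nabla^2G)+\chi'(y-G)$ is bounded and
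\[
\mathcal B\zeta=\nabla\cdot\big((y-y_\varepsilon)P(a\nabla\zeta)\big)+\nabla y_\varepsilon\cdot P(a\nabla\zeta).
\]

Regard $y$ as a given coefficient. Let $\mathcal T\zeta$ solve the heat equation with zero initial and boundary values and right-hand side $F_0-\nabla\cdot(y\bm u_0)-\mathcal B\zeta$. For $m=2$ and $m=q$, equip $L^m(s,t_2;W_0^{1,m}(\Omega))$ with the norm $\|e^{-\kappa(t-s)}\nabla\zeta\|_{L^m}$. By \eqref{heat} and (P1), $\mathcal T$ maps each of these spaces to itself, with Lipschitz constant at most $C(\varepsilon+C_\varepsilon\kappa^{-1/2})$.

Choose $\varepsilon$ and then $\kappa$ so that both constants are at most $1/2$. By \eqref{fixed}, the unique fixed point for $m=2$ is $z$. The fixed point for $m=q$ also lies in the space for $m=2$, so it equals $z$. Hence $\nabla y$ and $\bm u$ are bounded in $L^q$ for $t>t_1+\tau/2$.

\emph{Step 3: second derivatives.} Step 2 with exponent $2q$ bounds $\bm u\cdot\nabla y$ in $L^q$. Another time cutoff and the $W^{2,1}_q$ estimate for the heat equation finish the proof.
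\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\Omega\subset\mathbb R^d$, $d\geq2$, be a smooth bounded domain, and assume {\rm(A)}. Let $\bm u\in\mathcal U$ be a stationary point of $J$, for instance a local or global solution of {\rm(BCP)}. Let $y$ and $p$ be its state and adjoint state.
\begin{enumerate}
\item[(i)] For all $q<\infty$ and $0<\tau<T/2$,
\begin{equation}\label{mainest}
\|\bm u\|_{W^{2,1}_q(Q^\tau)}+\|y\|_{W^{2,1}_q(Q^\tau)}+\|p\|_{W^{2,1}_q(Q^\tau)}\leq C,
\end{equation}
where $C$ depends on $q$, $\tau$ and the data, but not on the stationary point. In particular, $\bm u$ and $\nabla\bm u$ are H\"older continuous on $\overline{Q^\tau}$.
\item[(ii)] If $f,y_d\in C^\infty(\overline\Omega\times(0,T))$ and $g\in C^\infty(\Sigma)$, then $\bm u,y,p\in C^\infty(\overline\Omega\times(0,T))$.
\item[(iii)] If {\rm(B)} holds, then \eqref{mainest} holds with $\tau=0$. In particular, there is $R_0$, depending only on the data, such that every stationary point satisfies $|\bm u|\leq R_0$ on $Q$.
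\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{bounded} and \eqref{feedback}, Theorem \ref{structure} applies to $y$ on $Q^{\tau/2}$, with $a=p$ and $F=f-a_0y$. In reversed time, the drift in \eqref{adj} is $-\bm u=P(y\nabla p)$. So the theorem also applies to $p$, with $a=y$ and zero boundary values. This bounds $y$ and $p$ in $W^{2,1}_q(Q^\tau)$ for all $q$. In particular, $\nabla y$ and $\nabla p$ are bounded.

The space derivatives of $\bm u$ are now bounded by (P3). Since $P(p\nabla h)=-P(h\nabla p)$ when $p|_\Gamma=0$, we also have
\[
\bm u(t')-\bm u(t)=P\big[(p(t')-p(t))\nabla y(t')-(y(t')-y(t))\nabla p(t)\big].
\]
By (P1), the time difference quotients of $\bm u$ are bounded in $L^q$. This proves \eqref{mainest}. The H\"older continuity follows from the parabolic Sobolev embedding.

(ii) Let $\mathcal C^m$ be the algebra of functions that belong to $C^{\ell,\ell/2}(\overline{Q^\tau})$ for all noninteger $\ell\in(0,m)$ and all $\tau>0$. Equivalently, they belong to $C^{s'}([\tau,T-\tau];C^s(\overline\Omega))$ for all noninteger $s,s'>0$ with $s+2s'<m$. By (P1), $P$ preserves $\mathcal C^m$.

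By (i), $y,p\in\mathcal C^2$. If $y,p\in\mathcal C^m$ with $m\geq2$, then $\bm u=P(p\nabla y)\in\mathcal C^{m-1}$. Hence $\bm u\cdot\nabla y$ and $\bm u\cdot\nabla p$ belong to $\mathcal C^{m-1}$. The Schauder estimates, with a time cutoff, give $y,p\in\mathcal C^{m+1}$. The claim follows by induction.

(iii) Now $y$ and $p$ are bounded on $Q$. For $-1<t<0$, set
\[
y=\phi,\qquad G=G(0),\qquad a=0,\qquad\bm u=0,\qquad F=-\nu\nabla^2\phi.
\]
Then \eqref{active} holds on $\Omega\times(-1,T)$. Theorem \ref{structure} bounds $y$ in $W^{2,1}_q(Q)$, and hence $\bm u$ in $L^q(Q)$, for every $q$.

By the trace theorem and (B), $p(T)$ is bounded in $W^{2-2/q,q}(\Omega)$ and vanishes on $\Gamma$. Let $p^0\in W^{2,1}_q(Q)$ solve $-\partial_tp^0=\nu\nabla^2p^0$ with the same terminal and boundary values. Then $p-p^0$ solves a backward heat equation whose right-hand side is $\nabla\cdot(p\bm u)$ plus a bounded function. By \eqref{heat}, $\nabla p$ is bounded in every $L^q(Q)$. So is $\bm u\cdot\nabla p$, and hence $p$ is bounded in $W^{2,1}_q(Q)$. The bound for $\bm u$ follows as in (i).
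\end{proof}

\begin{remark}
Under (B), adding the constraint $|\bm v|\leq R$ to (BCP) does not change its set of global solutions if $R\geq R_0$.
\end{remark}

\section{Time discretization}\label{s5}
In this section $G=0$. Let $\Delta t=T/N$, $t_n=n\Delta t$ and $I_n=(t_{n-1},t_n)$. We identify $\bm v=\{\bm v_n\}_{n=1}^N\in\mathbb S^N$ with a control that is constant on each $I_n$. For bounded $\bm v$, the scheme of \cite[Section 4.1]{GSYY} is
\begin{equation}\label{scheme}
\frac{y_n-y_{n-1}}{\Delta t}-\nu\nabla^2y_n+\bm v_n\cdot\nabla y_{n-1}+a_0y_{n-1}=f_n,\qquad y_n\in H^1_0(\Omega),
\end{equation}
with $y_0=\phi$. We take for $f_n$ the mean of $f$ over $I_n$. Writing $\|\cdot\|$ for the $L^2(\Omega)$ norm, the discrete cost is
\[
J^{\Delta t}(\bm v)=\frac{\Delta t}2\sum_{n=1}^N\big(\|\bm v_n\|^2+\alpha_1\|y_n-y_d(t_n)\|^2\big)+\frac{\alpha_2}2\|y_N-y_T\|^2.
\]
Let $J_*=\min_{\mathcal U}J$. Let $J^{\Delta t}_R$ be the infimum of $J^{\Delta t}$ under the speed limit $|\bm v|\leq R$, and put $J^{\Delta t}_\infty=\inf_RJ^{\Delta t}_R$.

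\subsection{Convergence with a Speed Limit}

\begin{theorem}\label{rate}
Assume {\rm(A)} and {\rm(B)} with $G=0$, and let $y_d:[0,T]\to L^2(\Omega)$ be Lipschitz. Fix a finite $R\geq R_0$, with $R_0$ as in Theorem \ref{main}. Then, for small $\Delta t$,
\[
|J^{\Delta t}_R-J_*|\leq C\Delta t.
\]
Every minimizer $\bm u^{\Delta t}$ of $J^{\Delta t}$ under this speed limit satisfies $J(\bm u^{\Delta t})\leq J_*+C\Delta t$. Its $L^2(Q)$ distance to the set of solutions of {\rm(BCP)} tends to zero as $\Delta t\to0$. The constant $C$ depends on $R$ and the data.
\end{theorem}
\begin{proof}
Let $\bm v\in\mathbb S^N$ with $|\bm v|\leq R$. Its exact state $y$ is bounded in $W^{2,1}_2(Q)$, uniformly in $\bm v$. Let $\bar y_n$ be the mean of $y$ over $I_n$, and put
\[
e_n=y(t_n)-y_n,\qquad\xi_n=\bar y_n-y(t_n),\qquad\xi_n'=\bar y_n-y(t_{n-1}).
\]
Then $\|\xi_n\|,\|\xi'_n\|\leq\delta_n:=\int_{I_n}\|\partial_ty\|\,dt$, and $\Delta t\sum_n\delta_n^2\leq C\Delta t^2$. Averaging \eqref{state} over $I_n$ and subtracting \eqref{scheme} gives
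\[
\frac{e_n-e_{n-1}}{\Delta t}-\nu\nabla^2(e_n+\xi_n)+\nabla\cdot\big(\bm v_n(e_{n-1}+\xi'_n)\big)+a_0(e_{n-1}+\xi'_n)=0.
\]
Test with $(-\nabla^2)^{-1}e_n$, and write $\|\cdot\|_{-1}$ for the $H^{-1}$ norm. Young's inequality yields
\[
\frac{\|e_n\|_{-1}^2-\|e_{n-1}\|_{-1}^2}{2\Delta t}+\frac{3\nu}4\|e_n\|^2\leq\frac\nu4\|e_{n-1}\|^2+C\|e_n\|_{-1}^2+C\delta_n^2.
\]
By the discrete Gronwall lemma, $\max_n\|e_n\|_{-1}^2+\Delta t\sum_n\|e_n\|^2\leq C\Delta t^2$. In particular, $\|e_N\|^2\leq C\Delta t$.

The function $\alpha_2(y(T)-y_T)$ is bounded in $H^1_0(\Omega)$, so the terminal costs differ by at most $C(\|e_N\|_{-1}+\|e_N\|^2)$. The function $t\mapsto\|y(t)-y_d(t)\|^2$ has uniformly bounded variation, so the tracking costs differ by $O(\Delta t)$. Hence
\begin{equation}\label{consist}
|J^{\Delta t}(\bm v)-J(\bm v)|\leq C\Delta t.
\end{equation}

Let $\bm u$ solve (BCP), and let $\bar{\bm u}$ consist of its means over the intervals $I_n$. By Theorem \ref{main}(iii), $|\bar{\bm u}|\leq R_0$, $\|\bar{\bm u}-\bm u\|_{L^2(Q)}\leq C\Delta t$, and the optimal state has a bounded gradient. Lemma \ref{wp}(a), applied to the difference of the two states, gives $J(\bar{\bm u})\leq J_*+C\Delta t$. Together with \eqref{consist}, this proves both estimates.

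The controls $\bm u^{\Delta t}$ thus form a minimizing sequence for $J$, and every weak limit solves (BCP). Each term of $J$ is weakly lower semicontinuous, so the norms of the controls converge along the subsequence. The convergence is therefore strong.
\end{proof}

\subsection{Failure of Convergence without a Speed Limit}
Let $(\lambda_k,\psi_k)$ be the orthonormal Dirichlet eigenpairs of $-\nabla^2$ on $\Omega$, and let $e^{t\nabla^2}$ be the Dirichlet heat semigroup.

\begin{theorem}\label{failure}
Let $\nu=1$, $a_0=0$, $f=0$, $G=0$, $\alpha_1=0$, $\alpha_2>0$ and $\phi=\psi_1$. For every $y_T\in L^2(\Omega)$, we have $J^{\Delta t}_\infty\to0$ as $\Delta t\to0$. However, $J_*>0$ unless $y_T=e^{T\nabla^2}\phi$.
\end{theorem}
\begin{proof}
The last assertion holds because $J_*$ is attained. For the first, we use five time steps to create dipoles at vanishing cost.

\emph{Step 1: the profiles.} Fix $\bm\xi\in\mathbb R^d$ and $x_*\in\Omega$ with $\nabla\phi(x_*)\neq0$. Let $S_0=(1-\nabla^2)^{-1}$ on $\mathbb R^d$, and let $Y_0(x)=x\cdot\nabla\phi(x_*)$. For $n=1,\dots,4$, choose a divergence-free $\bm w_n\in C_c^\infty(\mathbb R^d)$ such that
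\[
Y_n=S_0(\bm w_n\cdot\nabla Y_{n-1})\neq0.
\]
This is possible because $Y_{n-1}$ is smooth and nonconstant.

The linear map $\bm w\mapsto\int Y_4\bm w$, on divergence-free test fields, is onto $\mathbb R^d$. Otherwise $Y_4\bm e$ would be curl-free for some $\bm e\neq0$. Then $Y_4$ would be constant in the directions orthogonal to $\bm e$, which is impossible for $0\neq Y_4\in L^2$. So we can choose $\bm w_5$ with $\int Y_4\bm w_5=\bm\xi$.

\emph{Step 2: one dipole.} Put $\varepsilon=\sqrt{\Delta t}$, $x'=(x-x_*)/\varepsilon$ and $K=\varepsilon^{-(d+2)/5}$. Take $\bm v_n=-K\varepsilon^{-1}\bm w_n(x')$ for $n\leq5$, and $\bm v_n=0$ for $n>5$. The control cost is $O(K^2\varepsilon^d)=O(\varepsilon^{(3d-4)/5})$, which tends to zero. With the Dirichlet resolvent $S=(1-\varepsilon^2\nabla^2)^{-1}$ and $W_n=\bm w_n(x')\cdot\nabla_{x'}$,
\[
y_N=S^{N-5}\,S(1+KW_5)\cdots S(1+KW_1)\phi.
\]
Expand the product. The term with no factor $W_n$ tends to $e^{T\nabla^2}\phi$.

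In the variable $x'$, the operator $S$ is the Dirichlet resolvent of domains that exhaust $\mathbb R^d$. It is uniformly bounded from $L^2$ to $H^1$, and it converges strongly to $S_0$ between these spaces. Also $S\phi=(1+\varepsilon^2\lambda_1)^{-1}\phi$, and $(\phi-\phi(x_*))/\varepsilon\to Y_0$ in $C^1_{\rm loc}$.

Consider a term with $i\geq1$ factors, the leftmost being $W_n$. By the facts just listed, $W_n$ acts on a constant plus $\varepsilon Y^\varepsilon(x')$, where $Y^\varepsilon$ is bounded in $H^1_{\rm loc}$, and $Y^\varepsilon\to Y_4$ if $i=5$. Since $\bm w_n$ is divergence-free and $K^5\varepsilon^{d+2}=1$, the term equals
\[
K^{i-5}S^{N-n+1}\nabla\cdot\bm m^\varepsilon,\qquad\bm m^\varepsilon(x)=\varepsilon^{-d}(Y^\varepsilon\bm w_n)(x').
\]
The fields $\bm m^\varepsilon$ are bounded in $L^1(\Omega)$. For $i=5$, they converge as measures to $\bm\xi\delta_{x_*}$. The $k$th Fourier coefficient of the term is
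\[
-K^{i-5}(1+T\lambda_k/N)^{-(N-n+1)}\int_\Omega\bm m^\varepsilon\cdot\nabla\psi_k.
\]
Now $\|\nabla\psi_k\|_{L^\infty}$ grows at most polynomially in $\lambda_k$, and $\lambda_k\geq ck^{2/d}$. For every $\ell$ and all large $N$, we have $(1+T\lambda_k/N)^{-(N-4)}\leq C_\ell\lambda_k^{-\ell}$. Dominated convergence gives
\[
y_N\to e^{T\nabla^2}(\phi+\bm\xi\cdot\nabla\delta_{x_*})\quad\text{in }L^2(\Omega).
\]

\emph{Step 3: arbitrary targets.} Add such controls for finitely many distinct points $x_l$ with $\nabla\phi(x_l)\neq0$, and arbitrary vectors $\bm\xi_l$. Terms involving several points obey the same bounds. Those with five factors tend to zero, because a family that converges in $H^1(\mathbb R^d)$ in the stretched variable of one point tends to zero in $H^1_{\rm loc}$ in that of another. Hence
\[
y_N\to e^{T\nabla^2}\Big(\phi+\sum_l\bm\xi_l\cdot\nabla\delta_{x_l}\Big)
\]
at vanishing control cost.

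These limits are dense in $L^2(\Omega)$. Indeed, suppose that $z$ is orthogonal to all the functions $e^{T\nabla^2}(\bm\xi\cdot\nabla\delta_{x_*})$. Then $\nabla e^{T\nabla^2}z=0$ on $\{\nabla\phi\neq0\}$. This set is dense in $\Omega$, since $\nabla^2\phi$ does not vanish in $\Omega$. Thus $e^{T\nabla^2}z=0$, and $z=0$. It follows that $J^{\Delta t}_\infty\to0$ for every $y_T$.
\end{proof}

\begin{remark}
Theorem \ref{failure} concerns the global infimum of the time-discrete problem. It does not conflict with the experiments in \cite{GSYY}, which use a tracking cost and compute stationary points by a gradient-based method started from zero.
\end{remark}

\section{Conclusion and Outlook}\label{s6}
On smooth domains of any dimension $d\geq2$, and under (A), the kinetic energy cost makes every stationary velocity field of (BCP) regular up to the boundary for $0<t<T$. The optimality condition turns the supercritical $L^2$ bound into a scale-invariant one, and the rest of the regularity follows from that bound. Under (B), the optimal speed is bounded in terms of the data. This justifies a fixed speed limit in the semi-implicit scheme, without which its optimal values can have the wrong limit.

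Several questions remain. We have not treated domains with corners, Neumann conditions for the state, sources and distributed targets that are only in $L^2$, or the space discretization. Our constants also depend on $\nu$. When $\nu$, $a_0$, $f$ and $\alpha_1$ vanish, the optimality system is formally the Clebsch form of the incompressible Euler equations. It would be interesting to know how fast the optimal speed can grow as $\nu\to0$.

\end{document}
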